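# Cluster Stability Is Sample Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to validate a clustering is to check that it reappears when the algorithm is run on subsamples. We determine what this check certifies, for every clustering algorithm, every non-atomic distribution and every size of an i.i.d. sample. Suppose that a subsample keeps each instance with probability $\rho$, and that a fraction $\gamma$ of the subsamples reproduce the clustering. We prove that, with high probability, it is close to a clustering of the whole instance space which can be described, given the distribution, by $O(1+\log(1/\gamma))$ bits and at most $\log(1/\gamma)/\log(1/\bar\rho)$ sample instances. Here $\bar\rho$ is any fixed number in $(\rho,1)$, and no number below $\rho$ will do. The constants are independent of the sample size, the dimension and the number of clusters. A converse shows that the stability observed on one sample equals the optimal PAC-Bayesian compression complexity of the algorithm's runs, up to constant factors and a confidence term. We also obtain a generalization bound, for Lipschitz losses with bounded differences, which is governed by the observed instability.

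## 1 Introduction

A clustering of a sample is of interest only if it says something about the distribution behind the sample. Since there are no labels to test against, a popular substitute is to cluster random subsamples and compare the results [5][19][28]. If they agree, the clustering is declared valid.

The theory of this practice is much narrower than its use. Ben-David, von Luxburg and Pál [4] showed that risk minimizers with a unique optimum become stable in the limit, whether or not the model is appropriate. Shamir and Tishby [25] replied that stability should be read on finite samples, as a measure of generalization. They supported this view with a PAC-Bayesian bound, in which a soft clustering of one sample serves as the prior for another. That bound measures instability by a Kullback-Leibler divergence. Validation methods count misplaced pairs of instances, and the connection between the two was left open. Later analyses mostly concern particular algorithms, such as $k$-means or density clustering, under regularity assumptions [3][24][26][27].

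Two obstacles stand in the way of a general theory. First, many algorithms only partition the points they are given, so there may be no clustering of the distribution to speak of. Second, subsamples overlap. If a single outlier dictates the output, then 80% of all subsamples containing 80% of the data will reproduce it perfectly, while a new sample will give something unrelated.

In this paper, we show that the first obstacle is removed by stability itself, and that dependence on a few instances is the only form the second can take. Every stable partition of the sample is close to a clustering of the instance space which is determined by the distribution, a few bits, and a few sample instances. We call these instances *anchors*. Conversely, every output with such a description is stable. The worst-case number of anchors changes exactly at the reproduction frequencies $\rho,\rho^2,\rho^3,\ldots$, where $\rho$ is the subsampling rate. In particular, a clustering whose frequency exceeds $\rho$ by a fixed margin is close, with high probability, to a member of a bounded list that was fixed before the sample was drawn.

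These results assume i.i.d. data from a non-atomic distribution, and subsamples that keep each instance independently. They are statistical, and we make no claim about running time. As in [25], the prior with respect to which descriptions are short depends on the distribution. The stability statistic does not.

## 2 Definitions and notation

The sample $S=(x_1,\ldots,x_m)$, $m\ge2$, is drawn i.i.d. from a non-atomic distribution $\mathcal D$ on a standard Borel space $\mathcal X$. (Atoms can be removed by attaching a uniform random tag to each instance.) For $J\subseteq[m]$, let $S_J$ be the instances indexed by $J$. We write $J\subset_\rho V$ if $J$ contains each element of $V$ independently with probability $\rho$.

A *clustering algorithm* $A$ is any map, possibly randomized, from finite sets of instances to partitions of those sets. For a partition $C$, we set $C(i,j)=1$ if $x_i$ and $x_j$ share a cluster, and $C(i,j)=0$ otherwise. A *clustering of* $\mathcal X$ is an equivalence relation $g$ on $\mathcal X$, with any number of classes. It induces a partition of $S$, also denoted $g$. All maps are assumed measurable. We use the distances

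$$d_J(C,C')=\frac{\#\{\{i,j\}\subseteq J: C(i,j)\ne C'(i,j)\}}{m^2},\qquad d_{\mathcal D}(g,g')=\Pr_{y,z\sim\mathcal D}\big(g(y,z)\neq g'(y,z)\big),$$

and write $d_S=d_{[m]}$. The second distance is that of [4][25].

Fix a subsampling rate $\rho\in(0,1)$ and a *resolution* $t\in(0,m]$. A *run* is a pair $(J,A(S_J))$ with $J\subset_\rho[m]$. The *support* of a partition $C$ of $S$ is

$$\gamma(C)=\mathbb E\exp\big(-t\,d_J(C,A(S_J))\big),\qquad\text{and we set}\quad R(C)=\ln\frac1{\gamma(C)}.$$

The expectation is over the run with $S$ fixed, so $\gamma(C)$ is a function of the data. The partition $C$ may be $A(S)$, a consensus of many runs, or anything else. If a fraction $\gamma_0$ of the runs are within $\epsilon$ of $C$, then $R(C)\le\ln(1/\gamma_0)+t\epsilon$. Also, by Jensen's inequality,

$$R(C)\le t\cdot\mathbb E\, d_J(C,A(S_J)).\tag{1}$$

An *anchored prior* assigns to each $B\subseteq[m]$ a finite measure $\pi_B$ on clusterings of $\mathcal X$. This measure may depend on the sample only through $S_B$, and the total masses must satisfy

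$$\mathbb E_S\sum_B\|\pi_B\|\le1.$$

We put $\pi^{(r)}=\sum_{|B|\le r}\pi_B$ and $\pi=\pi^{(m)}$. An ordinary prior is the case where only $\pi_\emptyset$ is nonzero. A compression scheme with $r$ instances and $n$ bits is the case where each reconstruction has mass $2^{-n}/\binom mr$. In general, we regard a set of clusterings with $\pi^{(r)}$-mass $2^{-n}$ as described by $r$ anchors and $n$ bits. These bits include the cost of naming the anchors.

We write $\mathrm{KL}$ for the Kullback-Leibler divergence and $\mathrm{kl}$ for its Bernoulli case. We use the chain rule, data processing, and *superadditivity*: the divergence from a product measure is at least the sum of the divergences on disjoint blocks of coordinates. We also use the variational inequality, for bounded $f$,

$$\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f.\tag{2}$$

Equality holds when $Q$ is $P$ *tilted by* $e^f$, meaning that $dQ/dP\propto e^f$. Finally, we need a standard consequence of Hoeffding's treatment of pair statistics [12].

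**Lemma 1.** *Let $Y_1,\ldots,Y_m$ be independent, and let $N=m^{-2}\sum_{i<j}\phi_{ij}(Y_i,Y_j)$ with $\phi_{ij}\in\{0,1\}$. For $0<u\le m$,*

$$\mathbb Ee^{uN}\le e^{2u\mathbb EN},\qquad \mathbb Ee^{-uN}\le e^{-u\mathbb EN/2}.$$

*Proof.* Split the pairs into $m$ matchings according to $i+j \bmod m$. Let $N_l$ be the sum over the $l$-th matching, whose terms are independent. For $v=\pm u/m$, Hölder's inequality gives

$$\mathbb Ee^{\pm uN}\le\prod_l(\mathbb Ee^{vN_l})^{1/m}\le\exp\big((e^v-1)m\mathbb EN\big).$$

Now use $e^v-1\le2v$ on $[0,1]$ and $e^v-1\le v/2$ on $[-1,0]$. $\square$

## 3 A Bayesian equivalence between stability and compression

That compression implies generalization is classical [20], and priors indexed by compression sets appear in [18]. Stable compression schemes [7] assume both a short description and a form of stability. Agreement between *independent* samples has been related to PAC-Bayesian notions in supervised learning [22]. Our main theorem starts from agreement inside a single sample, and produces the short description.

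**Theorem 1.** *For all $0<\rho<\bar\rho<1$ there is a constant $c=c(\rho,\bar\rho)$ with the following property. For every $A,\mathcal D,m$ and $t\in(0,m]$, there is an anchored prior $\pi$ such that for each $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$, every partition $C$ of $S$ satisfies*

$$\pi^{(r)}\Big\{g:\ d_S(C,g)+\mathbb E_{\hat g\sim Q_C}\,d_{\mathcal D}(\hat g,g)\le\frac{cL}{t}\Big\}\ \ge\ e^{-cL},$$

*where*

$$L=R(C)+\ln\frac2\delta,\qquad r=\Big\lfloor\frac{R(C)}{\ln(1/\bar\rho)}\Big\rfloor.$$

*Here $Q_C$ is a distribution over clusterings of $\mathcal X$, constructed from $S$, $C$ and $A$ without knowledge of $\mathcal D$.*

Thus $r$ anchors and $O(L)$ bits describe $C$ to accuracy $O(L/t)$, and $Q_C$ is an out-of-sample extension of $C$ that approximates the described clustering. Naming the anchors costs no factor of $\log m$, and their number does not depend on $\delta$. From now on, $O(\cdot)$ hides constants depending only on $\rho$ and $\bar\rho$. The proof is given in Section 5.

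The closest mathematical results come from direct product testing, where one asks whether local functions that agree on overlaps come from a global function. This is understood when agreement is very likely [11], also for functions of pairs [8]. For small agreement probabilities, the two-query theorems of [2][9][13] take the relative overlap to be small in terms of that probability. For exponentially small probabilities, [10][13] obtain a global function by adding a third query. Thm. 1 treats partitions at any fixed overlap and any agreement probability. The idea that unexpected noise stability is explained by fixing a few coordinates comes from small-set expansion and global hypercontractivity [15][16][17]. We do not use those inequalities. Our argument is by entropy and counting, and this is what yields the sharp number of anchors.

We now turn to the converse. For a run $(J,C_J)$, define

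$$I=\min_C\big\{R(C)+t\,d_J(C,C_J)\big\},\qquad K_\pi=-\ln\int e^{-t\,d_J(g,C_J)}\,\pi(dg).$$

The quantity $I$ is observable. It is small when the run is close to a well-supported partition of the sample. By Eq. (2), $K_\pi$ is the minimum over posteriors $Q$ of $\mathrm{KL}(Q\|\pi)+t\,\mathbb E_{g\sim Q}d_J(g,C_J)$. This is the PAC-Bayesian cost of fitting the run.

**Theorem 2.** *(a) For every anchored prior $\pi$, with probability at least $1-\delta$ over $S$ and the run,*

$$I\le 2K_\pi+2\ln(1/\delta).$$

*(b) For the prior of Thm. 1, with probability at least $1-\delta$ over $S$, every run satisfies*

$$K_\pi\le O\big(I+\ln(2/\delta)\big).$$

So no prior or compression scheme, even one designed with knowledge of $\mathcal D$, describes the runs much more briefly than their observed stability indicates. One prior matches it.

*Proof.* (a) Let $u(g)=e^{-t d_J(g,C_J)}$. Its mean over the run is $\gamma(g)$. Hence $X=\int(u/\gamma+1)\,d\pi$ has mean at most 2, and $X\le2/\delta$ with probability at least $1-\delta$. We may assume $K_\pi<\infty$. Under the probability measure $e^{K_\pi}u\,d\pi$, the mean of $1/\gamma+1/u$ is $e^{K_\pi}X$. So some $g$ has $1/\gamma(g)+1/u(g)\le2e^{K_\pi}/\delta$. This implies $1/(\gamma(g)u(g))\le(e^{K_\pi}/\delta)^2$. Take $C=g$ in the definition of $I$.

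(b) Apply Thm. 1 to the partition $C$ attaining $I$. Since $d_J\le d_S$, we get $K_\pi\le2cL+t\,d_J(C,C_J)$. $\square$

## 4 Cluster validation for arbitrarily large sample sizes

The first consequence of Thm. 1 is that support above the subsampling rate rules out anchors.

**Theorem 3.** *Fix $\bar\rho\in(\rho,1)$. For every $A,\mathcal D,m,t$ and $\delta$, there is a list of at most $(2/\delta)^{O(1)}$ clusterings of $\mathcal X$, not depending on $S$, with the following property. With probability at least $1-2\delta$, every partition $C$ with $\gamma(C)>\bar\rho$ is within $d_S$-distance $O(\ln(2/\delta)/t)$ of a member of the list.*

*Proof.* Such a $C$ has $r=0$ and $L\le L_0:=\ln(2/(\bar\rho\delta))$. The measure $\pi_\emptyset$ is non-random and has mass at most 1. On the event of Thm. 1, it gives mass at least $e^{-cL_0}$ to the $d_S$-ball of radius $cL_0/t$ around each such $C$. If $\pi_\emptyset=0$ there is nothing to prove.

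Otherwise, take a maximal family of these partitions at mutual distances greater than $2cL_0/t$. Their balls are disjoint, so there are at most $e^{cL_0}$ of them. A list of $\lceil e^{cL_0}(cL_0+\ln(1/\delta))\rceil$ independent draws from $\pi_\emptyset/\|\pi_\emptyset\|$ meets all these balls with probability at least $1-\delta$. It then comes within $3cL_0/t$ of every $C$ in question. By Fubini's theorem, some fixed list succeeds with probability at least $1-2\delta$ over $S$. $\square$

The second consequence is a generalization bound. As in [25], let $\ell$ map clustered samples to $[0,1]$, with *bounded differences*: replacing one instance, and clustering the new one arbitrarily, changes $\ell$ by at most $1/m$. We also require that $|\ell(C)-\ell(C')|\le\Lambda\,d_S(C,C')$ for partitions of the same sample.

Both conditions hold with $\Lambda=1$ for losses of the form $m^{-2}\sum_{i<j}w(x_i,x_j,C(i,j))$ with $w\in[0,1]$. They also hold for infima and suprema of such losses. Let $\mathrm{risk}(g)$ be the expected loss of $g$ on a fresh sample of size $m$.

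**Theorem 4.** *For any such loss, with probability at least $1-2\delta$, every partition $C$ of $S$ satisfies*

$$\big|\ell(C)-\mathbb E_{\hat g\sim Q_C}\mathrm{risk}(\hat g)\big|\le O\Big(\frac{\Lambda L}{t}+\sqrt{\frac Lm}\Big),\qquad L=R(C)+\ln\frac2\delta.$$

To interpret this, take $t=\sqrt m$, and let $v=\sqrt m\,\mathbb E\,d_J(C,A(S_J))$ be the observed rescaled instability. By Eq. (1), the bound is

$$O\Big(\frac{(1+\Lambda)(v+\ln(2/\delta))}{\sqrt m}\Big).$$

The algorithm and its parameters enter only through $v$. This is the role which [25] predicted for rescaled instability, and it holds for every algorithm.

*Proof of Thm. 4.* For fixed $B$ and $g$, let $Z(B,g)=\ell(g)-\mathbb E[\ell(g)\mid S_B]$, with $\ell$ evaluated on $S$. McDiarmid's inequality [21] gives $\Pr(|Z|>u\mid S_B)\le2e^{-2mu^2}$, and so $\mathbb E[e^{mZ^2}\mid S_B]\le3$. Hence $\sum_B\int e^{mZ^2}d\pi_B\le3/\delta$ with probability at least $1-\delta$.

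If the event of Thm. 1 also holds, then some pair $(B,g)$ counted there has $mZ^2\le cL+\ln(3/\delta)$. By bounded differences,

$$|\mathbb E[\ell(g)\mid S_B]-\mathrm{risk}(g)|\le|B|/m\le\sqrt{r/m}.$$

It remains to use $r=O(L)$, together with $|\ell(C)-\ell(g)|\le\Lambda d_S(C,g)$ and $|\mathrm{risk}(g)-\mathrm{risk}(\hat g)|\le\Lambda d_{\mathcal D}(g,\hat g)$. $\square$

By choosing $\bar\rho$ close to $\rho$ in Thm. 1, we see that $r-1$ anchors suffice at any fixed support above $\rho^r$. At support $\rho^r$ this fails. In particular, Thm. 1 is false for every $\bar\rho<\rho$.

**Theorem 5.** *For all $r\ge1$ and $m\ge8r$, there are $\mathcal D$ and a deterministic $A$ such that $C=A(S)$ has $\gamma(C)\ge\rho^r$ at every resolution, while every anchored prior satisfies*

$$\pi^{(r-1)}\{g:d_S(C,g)\le1/32\}\le e^{-m/64}$$

*with probability at least $1-2e^{-m/64}$.*

*Proof.* Let $\mathcal D$ be uniform on $[0,1]\times\mathbb F_2^{2m}$, so that an instance consists of a tag and a vector. The algorithm adds the vectors of the $r$ instances with the smallest tags, obtaining $w$. It then splits its input according to the inner product with $w$. Inputs with fewer than $r$ instances form one cluster.

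Call the $r$ instances of $S$ with the smallest tags *special*. Every subsample containing them reproduces $C$, so $\gamma(C)\ge\rho^r$.

Let $E$ be the event that the other $m-r$ vectors are linearly independent. It fails with probability at most $2^{-m}$. Fix $B$ with $|B|<r$. Condition on the tags, and on all vectors except one special vector outside $B$. Then $\pi_B$ is fixed and $w$ is uniform. On $E$, the non-special instances therefore receive independent fair labels.

For any fixed $g$, the pairs of these instances contribute at least $\binom{m-r}2/(2m^2)\ge1/8$ to the mean of $d_S(C,g)$. Lemma 1 with $u=m$ gives $\Pr(d_S(C,g)\le1/32)\le e^{-m/32}$. Integrating over $\pi_B$ and summing over $B$, the mass in the statement, multiplied by $\mathbf 1_E$, has mean at most $e^{-m/32}$. Markov's inequality completes the proof. $\square$

## 5 Proof of Theorem 1

We first turn $A$ into a procedure that clusters unseen instances. We then find many families of $q$ subsamples which intersect in at most $r$ instances, and on each of which the procedure reproduces nearly the same clustering. Since the instances are independent, whatever is reproduced from all $q$ subsamples must be predictable from their intersection. That intersection is the set of anchors.

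Fix an integer $q\ge2$ such that $p=1-1/q$ satisfies $p>\rho$ and $\mathrm{kl}(p\|\rho)>\ln(1/\bar\rho)$. This is possible because $\mathrm{kl}(p\|\rho)\to\ln(1/\rho)$ as $p\to1$. Set

$$a=\rho/p,\qquad b=\sqrt a,\qquad\theta=(1-a)(1-b)/2,\qquad\eta=p\theta.$$

Lemmas 2–4 hold for every fixed sample of distinct instances.

### 5.1 Extending the algorithm

The following procedure takes a set $V\subseteq[m]$. Its voting step adapts the conditional plurality decoding of [9][13], and its last step is the pivot rule of [1].

1. Draw $J_1\subset_aV$ and $C_1=A(S_{J_1})$. Independently draw $U\subset_bV$, and uniform times $u_i\in[0,1]$ for $i\in V$.
2. Join distinct points $y,z\in\mathcal X\setminus S_{U\cup J_1}$ by an edge if
$$\mathbb E\big[(2C'(y,z)-1)\,e^{-t\,d_{J\cap J_1}(C_1,C')}\big]>0.$$
The expectation is over $J\subset_bU$ and $C'=A(S_J\cup\{y,z\})$.
3. Let $V'=V\setminus(U\cup J_1)$. Go through the indices $i\in V'$ with $u_i\le1/2$, in order of time. If $x_i$ is not yet clustered, form a cluster from $x_i$ and all its unclustered neighbors in $\mathcal X$. The points left at the end become singletons.

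The output is the resulting clustering $g$, together with the *held-out set* $H=\{i\in V':u_i>1/2\}$. Let $P_V$ be the law of $(H,g)$, and $M_V$ the law of $g$.

We have $H\subset_\theta V$. Given $H$, the law of $g$ is a function of $S_{V\setminus H}$ alone. Conditionally on $i\in H$, the law of $g$ is $M_{V\setminus\{i\}}$.

For a partition $C$ of $S$, let

$$R_V=-\ln\mathbb E\,e^{-t\,d_J(C,A(S_J))},\qquad J\subset_aV.$$

**Lemma 2.** *There is a law $\tilde P_V$ of $(H,g)$, constructed from $S,C$ and $A$, such that*

$$\mathrm{KL}(\tilde P_V\|P_V)+t\,\mathbb E_{\tilde P_V}d_H(C,g)\le O(R_V+1).$$

*Proof.* Add to step 1 an auxiliary set $J_2\subset_bU$ and a partition $C_2=A(S_{J_2})$. Then $(J_2,C_2)$ is an independent copy of $(J_1,C_1)$. Let $\nu$ be the law of $(J_1,C_1)$ tilted by $e^{-t d_{J_1}(C,C_1)}$. Its divergence from the original law, plus $t\,\mathbb E_\nu d_{J_1}(C,C_1)$, equals $R_V$.

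Define a new law as follows. Draw $(J_1,C_1)$ from $\nu$. Then draw $(U,J_2,C_2)$ from its original law tilted by

$$\phi=e^{-t\,d_{J_1\cap J_2}(C_1,C_2)},$$

and leave the times unchanged. Let $\tilde P_V$ be the resulting law of $(H,g)$. Write $\tilde{\mathbb E}$ and $\widetilde\Pr$ for the new law, and $K_0$ for its total divergence from the original one.

*The second run is accurate.* Let $Z$ be the normalizer of the second tilt. Eq. (2) with the test law $\nu$, and the triangle inequality, give $\ln(1/Z)\le t\,d_{J_1}(C,C_1)+R_V$. By the chain rule, $K_0+t\,\tilde{\mathbb E}d_{J_1\cap J_2}(C_1,C_2)\le2R_V$. Therefore

$$K_0+t\,\tilde{\mathbb E}\,d_{J_1\cap J_2}(C,C_2)\le3R_V.$$

Under the original law, Lemma 1 applied to the indicators of $J_1$ gives

$$\mathbb E\exp\Big(\frac{a^2}2t\,d_{J_2}(C,C_2)-t\,d_{J_1\cap J_2}(C,C_2)\Big)\le1.$$

So, by Eq. (2),

$$t\,\tilde{\mathbb E}\,d_{J_2}(C,C_2)\le6R_V/a^2.\tag{3}$$

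*The vote is accurate.* Condition on $(J_1,C_1)$. Call a pair $\{i,j\}\subseteq U\setminus J_1$ *wrong for $U$* if step 2, run with $U\setminus\{i,j\}$ in place of $U$, disagrees with $C(i,j)$ on $(x_i,x_j)$. That vote is a positive multiple of $\tilde{\mathbb E}[2C_2(i,j)-1\mid U,\ i,j\in J_2]$. A wrong pair therefore satisfies

$$\widetilde\Pr\big(i,j\in J_2,\ C_2(i,j)\ne C(i,j)\mid U\big)\ge\tfrac12\widetilde\Pr(i,j\in J_2\mid U).$$

Call a pair in $U$ *thin* if $\widetilde\Pr(i,j\in J_2\mid U)<b^2/2$. Let $K_U$ be the divergence of the conditional law of $J_2$ from $J_2\subset_bU$. By superadditivity, a matching of thin pairs has at most $K_U/\mathrm{kl}(b^2/2\|b^2)$ edges. Every thin pair meets a maximal matching, so there are $O(mK_U)$ thin pairs. The number of wrong pairs is thus at most

$$\frac{4m^2}{b^2}\,\tilde{\mathbb E}[d_{J_2}(C,C_2)\mid U]+O(mK_U).$$

The overall mean of $K_U$ is at most $K_0$. By Eq. (3) and $t\le m$, the overall mean number of wrong pairs is $O(m^2R_V/t)$.

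Next, $\widetilde\Pr(U)$ is proportional to $b^{|U|}(1-b)^{|V\setminus U|}Z(U)$, where $Z(U)=\mathbb E[\phi\mid U]$ under the original law. For distinct $i,j\in V\setminus U$ we have $Z(U\cup\{i,j\})\ge(1-b)^2Z(U)$, and hence

$$\widetilde\Pr(U)\le b^{-2}\,\widetilde\Pr(U\cup\{i,j\}).$$

The graph of step 2 disagrees with $C$ on $\{i,j\}\subseteq V'$ exactly when this pair is wrong for $U\cup\{i,j\}$. Summing over $U$ and $\{i,j\}$, the number $N$ of such disagreements satisfies $\tilde{\mathbb E}N=O(m^2R_V/t)$.

*Rounding.* Fix the graph on $V'$. By [1], the pivot rule, run to completion in uniformly random order, has an expected number of disagreements with the graph at most three times that of any partition. Here this is at most $3N$.

Stopping at time $1/2$ adds at most $e(1/2)$ disagreements, where $e(u)$ is the number of edges of $V'$ with both ends unclustered at time $u$. Each unclustered vertex becomes a pivot at rate at least 1. So vertices of $V'$ become clustered at rate at least $2e(u)$. As $e$ is non-increasing,

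$$m\ge\int_0^{1/2}2\,\mathbb Ee(u)\,du\ge\mathbb Ee(1/2).$$

Altogether, $m^2\,\tilde{\mathbb E}d_H(C,g)\le4\tilde{\mathbb E}N+m$. Since $t\le m$ and $\mathrm{KL}(\tilde P_V\|P_V)\le K_0\le2R_V$, the lemma follows. $\square$

### 5.2 Few instances are indispensable

Deleting a random $1/q$ fraction of the sample may destroy the support of $C$. The next lemma shows that putting back very few instances restores it. Write $R=R(C)$.

**Lemma 3.** *There are random sets $W\subseteq V\subseteq[m]$, with $W\subset_p[m]$, such that*

$$\mathbb E|V\setminus W|\le\frac{R}{q\,\mathrm{kl}(p\|\rho)},\qquad \mathrm{KL}(\mathrm{law}(V)\,\|\,\mathrm{law}(W))+\mathbb ER_V\le O(R).$$

*Proof.* Let $f(J)=\mathbb E[e^{-t d_J(C,A(S_J))}\mid J]$, and tilt the law $J\subset_\rho[m]$ by $f$. Let $p_i$ be the tilted probability that $i\in J$, given $J\cap[i-1]$. By the chain rule and the equality case of Eq. (2), under the tilted law

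$$\mathbb E\sum_i\mathrm{kl}(p_i\|\rho)+\mathbb E\ln\frac1{f(J)}=R.\tag{4}$$

Generate $J$ sequentially from independent uniform variables $z_i\in[0,1]$, putting $i\in J$ if $z_i\le p_i$. Let $W=\{i:z_i\le p\}$ and $V=W\cup J$. Then

$$\mathbb E|V\setminus W|=\mathbb E\sum_i(p_i-p)_+\le\frac1q\,\mathbb E\,\#\{i:p_i>p\},$$

and the first claim follows from Eq. (4).

Given the memberships of earlier indices in $J$ and $V$, the index $i$ lies in $J$, in $V\setminus J$, or outside $V$ with probabilities

$$\big(p_i,\ (p-p_i)_+,\ 1-\max\{p,p_i\}\big).$$

Under the reference law $V\subset_p[m]$, $J\subset_aV$, these probabilities are $(\rho,\,p-\rho,\,1-p)$. Corresponding entries differ by at most $|p_i-\rho|$. Bounding $\mathrm{KL}$ by $\chi^2$ and using Pinsker's inequality, step $i$ has divergence $O(\mathrm{kl}(p_i\|\rho))$. So $(V,J)$ has divergence $O(R)$ from the reference law.

This bounds both the divergence of $V$ and the mean conditional divergence of $J$ given $V$. By Eq. (2), $R_V$ is at most that conditional divergence plus $\mathbb E[\ln(1/f(J))\mid V]$. Now use Eq. (4) again. $\square$

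### 5.3 Naming the anchors

Specifying $r$ arbitrary indices costs about $r\ln m$. To avoid this cost, we arrange for the anchors to be recognizable from each subsample. Define

$$k(g,g')=e^{-t\,d_{\mathcal D}(g,g')},\qquad \mu[g]=\int k(g,g')\,\mu(dg')$$

for a measure $\mu$ on clusterings.

We discretize clusterings by bit sampling [14]. Let $\Psi$ be a Poisson process on $\mathcal X^2$ with intensity $t\,\mathcal D\times\mathcal D$, and let $\Psi(g)$ be the finite vector of values of $g$ on its pairs. Then $\Pr(\Psi(g)=\Psi(g'))=k(g,g')$. Put

$$G_\Psi(V,w)=M_V\{g:\Psi(g)=w\}.$$

When this is positive, call $i\in V$ *pivotal* if $G_\Psi(V\setminus\{i\},w)\le G_\Psi(V,w)/2$. Let $\mathrm{Piv}_\Psi(V,w)$ be the set of pivotal indices.

Conditioning $P_V$ on $\Psi(g)=w$ gives a law at divergence $\ln(1/G_\Psi(V,w))$ from $P_V$. Under it, a pivotal index $i$ belongs to $H$ with probability $\theta G_\Psi(V\setminus\{i\},w)/G_\Psi(V,w)\le\theta/2$. By superadditivity,

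$$2^{|\mathrm{Piv}_\Psi(V,w)|}\le G_\Psi(V,w)^{-\kappa},\qquad\kappa=\frac{\ln2}{\mathrm{kl}(\theta/2\|\theta)}.$$

Consequently, the weights

$$s(B|V)=\mathbb E_\Psi\sum_{w:\,G_\Psi(V,w)>0}G_\Psi(V,w)^{1+\kappa}\,\mathbf 1\big(B\subseteq\mathrm{Piv}_\Psi(V,w)\big)$$

satisfy $\sum_Bs(B|V)\le1$. They depend on the sample only through $S_V$.

A *pattern* is a vector $\tau\in\{0,1,\ldots,q\}^m$. It defines the sets $V_j=\{i:\tau_i\ne j\}$ for $j\in[q]$, and their intersection $B=\{i:\tau_i=0\}$. At most $(q-1)^{|V_j|}$ patterns share given sets $V_j$ and $B$, and $\sum_{V\subseteq[m]}(q-1)^{|V|}=q^m$. So for each $j$,

$$q^{-m}\sum_\tau s(B|V_j)\le1.\tag{5}$$

The counting in the next lemma is inspired by the minimal fragment argument of Park and Pham [23].

**Lemma 4.** *Fix a clustering $g_0$, an integer $r\ge0$, and numbers $L_0\ge0$ and $\alpha>0$. Suppose that for at least $\alpha q^m$ vectors $\sigma\in[q]^m$, one can change at most $r$ entries to $0$ and obtain a pattern with $\prod_jM_{V_j}[g_0]\ge e^{-L_0}$. Then at least $\alpha q^me^{-O(L_0+r)}$ patterns satisfy $|B|\le r$ and*

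$$M_{V_j}[g_0]\ge e^{-O(L_0+r)},\qquad s(B|V_j)\ge e^{-O(L_0+r)}\qquad\text{for all }j.$$

*Proof.* Fix such a $\sigma$, with its pattern $\tau^0$ and zero set $B^0$. Write $G(V)=G_\Psi(V,\Psi(g_0))$ and $\Phi(\tau)=\prod_jG(V_j)$. Then $\mathbb E_\Psi G(V)=M_V[g_0]$. A Poisson process avoids a union of sets with probability at least the product of the separate avoidance probabilities. Hence $\mathbb E_\Psi\Phi(\tau^0)\ge e^{-L_0}$.

Consider the at most $(q+1)^r$ patterns that agree with $\sigma$ outside $B^0$. Give index $i$ cost 0 if $\tau_i=\sigma_i$, cost 2 if $\tau_i=0$, and cost 1 otherwise. Let $\tau_\Psi$ maximize $\Phi(\tau)(\theta/2)^{\mathrm{cost}(\tau)}$ among these patterns, with ties broken by a fixed order. Then $\Phi(\tau_\Psi)\ge(\theta/2)^{2r}\Phi(\tau^0)$.

Whenever $\Phi(\tau_\Psi)>0$, maximality has two consequences for $\tau=\tau_\Psi$.

- Suppose $\tau_i=0$. Changing $\tau_i$ to $j$ removes $i$ from $V_j$, leaves the other sets unchanged, and lowers the cost by at least 1. So $i$ is pivotal in every $V_j$.
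- Suppose $\sigma_i=j$ and $\tau_i=l\notin\{0,j\}$. Changing $\tau_i$ to $j$ lowers the cost by 1, adds $i$ to $V_l$, and removes it from $V_j$. Since $G(V_l\cup\{i\})\ge\theta G(V_l)$, the index $i$ is pivotal in $V_j$.

Thus both $B$ and $B_j:=\{i:\sigma_i=j,\ \tau_i\ne j\}$ lie in $\mathrm{Piv}_\Psi(V_j,\Psi(g_0))$.

By the pigeonhole principle, there is a pattern $\tau=\tau(\sigma)$, not depending on $\Psi$, with

$$\mathbb E_\Psi\big[\Phi(\tau)\mathbf 1(\tau_\Psi=\tau)\big]\ge\beta:=e^{-L_0}(\theta/2)^{2r}(q+1)^{-r}.$$

Since $G(V_j)\ge\Phi(\tau)$, this pattern has $M_{V_j}[g_0]\ge\beta$. By Jensen's inequality, it also has $s(B|V_j)\ge\beta^{1+\kappa}$ and $s(B_j|V_j)\ge\beta^{1+\kappa}$.

Finally, $\sigma$ is determined by $\tau$ and $B_1,\ldots,B_q$. The weights $s(\cdot|V_j)$ sum to at most 1, so for given $\tau$ each $B_j$ has at most $\beta^{-(1+\kappa)}$ possible values. The map $\sigma\mapsto\tau(\sigma)$ is therefore at most $\beta^{-q(1+\kappa)}$-to-one. $\square$

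### 5.4 The prior

For each pattern $\tau$, define measures on clusterings by

$$\mu_1^\tau=s(B|V_1)\,M_{V_1},\qquad\mu_j^\tau=\mathbb E[\mu_{j-1}^\tau\mid S_{V_j}]\quad(2\le j\le q).$$

Step $j$ integrates out the instances with $\tau_i=j$, so $\mu_q^\tau$ depends only on $S_B$. Let

$$\pi_B=q^{-m}\sum_{\tau:\ \{i:\tau_i=0\}=B}\mu_q^\tau.$$

By Eq. (5), this is an anchored prior.

Let $P$ be the law of $(V,H,g)$ when $V\subset_p[m]$ and $(H,g)\sim P_V$. Under $P$ we have $H\subset_\eta[m]$. Put $c_1=\eta^4/16$, and consider the following functions of the sample:

$$\Xi_1=\mathbb E_{P\times P}\exp\big(c_1t\,d_{\mathcal D}(g,g')-t\,d_{H\cap H'}(g,g')\big),$$

$$\Xi_2=\sum_{j=2}^q\ q^{-m}\sum_\tau s(B|V_j)\int\frac{\mu^\tau_{j-1}[g]}{\mu^\tau_j[g]}\,M_{V_j}(dg),$$

$$\Xi_3=\sum_B\int\xi(B,g^*)\,\pi_B(dg^*),\quad\text{where}\quad\xi(B,g^*)=\mathbb E_P\exp\big(t\,d_{H\setminus B}(g,g^*)-t\,d_{\mathcal D}(g,g^*)\big).$$

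We use the convention $0/0=0$. Each of the three has bounded mean.

For $\Xi_1$, fix the index sets. The instances in $H\cap H'$ are then independent of $(g,g')$. With $N=m^{-2}\binom{|H\cap H'|}2$, Lemma 1 bounds the mean over these instances by

$$\exp\big(t\,d_{\mathcal D}(g,g')(c_1-N/2)\big)\le1+e^{m(c_1-N/2)}.$$

Since $\mathbb EN\ge\eta^4/4$, a second use of Lemma 1 gives $\mathbb Ee^{-mN/2}\le e^{-c_1m}$. So $\mathbb E\Xi_1\le2$.

For $\Xi_2$, condition each term on $S_{V_j}$. This fixes everything except the numerator, whose conditional mean is the denominator. By Eq. (5), $\mathbb E\Xi_2\le q$.

For $\Xi_3$, fix the index sets again. The instances in $H\setminus B$ are independent of $g$ and $\pi_B$. Over these instances, $d_{H\setminus B}(g,g^*)$ has mean at most $d_{\mathcal D}(g,g^*)/2$. By Lemma 1, $\mathbb E\Xi_3\le\mathbb E\|\pi\|\le1$.

Therefore, with probability at least $1-\delta$,

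$$\|\pi\|+\Xi_1+\Xi_2+\Xi_3\le(q+4)/\delta.\tag{6}$$

This event does not involve $C$.

*Proof of Thm. 1.* Fix a sample satisfying Eq. (6), and any partition $C$. Let $\tilde P$ be the law of $(V,H,g)$ when $V$ is drawn as in Lemma 3 and $(H,g)\sim\tilde P_V$. Define $Q_C$ to be the law of $g$ under $\tilde P$. Its construction does not use $\mathcal D$. By Lemmas 2 and 3,

$$\mathrm{KL}(\tilde P\|P)+t\,\mathbb E_{\tilde P}d_H(C,g)\le O(L).\tag{7}$$

*Step 1: a center.* Apply Eq. (2) to $\tilde P\times\tilde P$ and the exponent in $\Xi_1$. Since $d_{H\cap H'}(g,g')\le d_H(C,g)+d_{H'}(C,g')$, Eqs. (6) and (7) give $t\,\mathbb E_{\tilde P\times\tilde P}d_{\mathcal D}(g,g')\le O(L)$. So there is a clustering $g_0$ with

$$t\,\mathbb E_{\tilde P}\,d_{\mathcal D}(g,g_0)\le O(L).\tag{8}$$

By Eq. (2), $\ln(1/M_V[g_0])\le\mathrm{KL}(\tilde P_V\|P_V)+t\,\mathbb E_{\tilde P_V}d_{\mathcal D}(g,g_0)$. Averaging over $V$,

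$$\mathbb E_{\tilde P}\ln(1/M_V[g_0])\le O(L).\tag{9}$$

*Step 2: many patterns with few anchors.* Let $\sigma$ be uniform on $[q]^m$. Each set $W^j=\{i:\sigma_i\ne j\}$ has the law of $W$ in Lemma 3. Draw $V^j$ from the conditional law of $V$ given $W=W^j$. Set to 0 the entries of $\sigma$ in $B^0=\bigcup_j(V^j\setminus W^j)$. Since $V^j\setminus W^j\subseteq\{i:\sigma_i=j\}$, the resulting pattern has $V_j=V^j$ for every $j$.

Let $\zeta=\ln(1/\bar\rho)/\mathrm{kl}(p\|\rho)<1$. By Lemma 3,

$$\mathbb E|B^0|\le R/\mathrm{kl}(p\|\rho)\le\zeta(r+1).$$

Hence $|B^0|\le r$ with probability at least $1-\zeta$. By Eq. (9) and Markov's inequality, $\prod_jM_{V^j}[g_0]\ge e^{-O(L)}$ except with probability $(1-\zeta)/2$.

So Lemma 4 applies with $\alpha=(1-\zeta)/2$ and $L_0+r=O(L)$. Let $\mathcal T$ be the set of patterns it provides. Then $|\mathcal T|\ge q^me^{-O(L)}$.

*Step 3: forgetting all other instances.* By the triangle inequality for $d_{\mathcal D}$,

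$$\frac{\mu^\tau_{j-1}[g]}{\mu^\tau_j[g]}\ge k(g,g_0)^2\,\frac{\mu^\tau_{j-1}[g_0]}{\mu^\tau_j[g_0]}.$$

Also, $\int k(g,g_0)^2M_{V_j}(dg)\ge M_{V_j}[g_0]^2$. Restricting the sum in $\Xi_2$ to $\mathcal T$, we obtain

$$\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}\sum_{j=2}^q\frac{\mu^\tau_{j-1}[g_0]}{\mu^\tau_j[g_0]}\le e^{O(L)}\,\Xi_2\le e^{O(L)}.$$

So for at least half of the patterns in $\mathcal T$, all $q-1$ ratios are at most $e^{O(L)}$. Every pattern in $\mathcal T$ has $\mu_1^\tau[g_0]\ge e^{-O(L)}$, so this half has $\mu_q^\tau[g_0]\ge e^{-O(L)}$. Summing over it,

$$3\omega:=\pi^{(r)}[g_0]\ge e^{-O(L)}.$$

*Step 4: returning to the sample.* Consider pairs $(B,g^*)$ with $|B|\le r$, weighted by $\pi_B(dg^*)$. Those with $k(g^*,g_0)<\omega/\|\pi\|$ contribute at most $\omega$ to $\pi^{(r)}[g_0]$. Those with $\xi(B,g^*)>\Xi_3/\omega$ have mass at most $\omega$. The remaining pairs therefore have mass at least $\omega$. By Eq. (6), each of them satisfies

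$$t\,d_{\mathcal D}(g^*,g_0)\le O(L),\qquad\ln\xi(B,g^*)\le O(L).$$

Fix such a pair. By Eq. (8),

$$t\,\mathbb E_{\tilde P}\,d_{\mathcal D}(g,g^*)\le O(L).\tag{10}$$

Eq. (2), applied to the exponent in $\xi$, now gives $t\,\mathbb E_{\tilde P}d_{H\setminus B}(g,g^*)\le O(L)$. We have $d_H\le d_{H\setminus B}+r/m$ and $t\le m$. Together with Eq. (7), this yields $t\,\mathbb E_{\tilde P}d_H(C,g^*)\le O(L)$.

Lemma 1, applied to the indicators of $H$, gives

$$\mathbb E_P\exp\Big(\frac{\eta^2}2t\,d_S(C,g^*)-t\,d_H(C,g^*)\Big)\le1.$$

A last use of Eqs. (2) and (7) shows that $t\,d_S(C,g^*)\le O(L)$. This bound and Eq. (10) hold on a set of $\pi^{(r)}$-mass at least $\omega\ge e^{-O(L)}$, as required. $\square$

## 6 Conclusions

We have shown that, for i.i.d. data and independent subsampling, stability is equivalent to having a short description in terms of the distribution and a few sample instances. This gives a precise and general form to the proposal of [25] that stability be read as a measure of generalization. The equivalence holds at every sample size, with constants that do not deteriorate as the sample grows.

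The results also bear on practice. A reproduction frequency should be compared with the subsampling rate. With subsamples of 80% of the data, a frequency of 75% can be the work of one instance. A frequency of 85% certifies, in the sense of Thm. 3, that the clustering comes from a bounded list determined by the distribution.

What is certified is that the clustering is not an accident of the sample. Whether its clusters are well separated, or useful, depends on the algorithm and the loss. We have not optimized the constants, and we do not know whether the extension $Q_C$ can be sampled efficiently.
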